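\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Alternating K-Means Biclustering Need Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating $k$-means algorithm of Fraiman and Li looks for block-diagonal biclusters by updating the rows and the columns of an $n\times m$ matrix in turn, until neither partition changes. We show that, with two biclusters, this may never happen. There is an open set of matrices on which the algorithm has no fixed point, so no initialization, tie-breaking rule or number of restarts makes it converge. For integer matrices with polynomially bounded entries, deciding whether a fixed point exists is NP-complete, and deciding whether a run terminates is PSPACE-complete. On some such matrices, with $n\le m^3$, every run started by separate $k$-means terminates, but only after $2^{\Omega(m)}$ rounds. This exponent is optimal up to a factor $O(\log m)$. When the initial $k$-means problems are solved exactly, the lower bound survives inverse-polynomial Gaussian noise. With the same start, the algorithm cycles with probability tending to one in an explicit $3\times3$ Gaussian block model, for any fixed noise variance.
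\end{abstract}

\section{Introduction}\label{sec:intro}
A block-diagonal biclustering splits the rows and the columns of a data matrix into $k$ groups each, and pairs every row group with one column group. \citet{fraiman2020} measure its quality by a $k$-means risk in which each center lives on its own group of columns, and squared distances are divided by the size of that group. They prove that minimizers of the empirical risk are consistent. They also propose the alternating $k$-means algorithm, which applies a version of Lloyd's method to the rows and to the columns in turn until convergence, and they describe its output as a local minimum of the risk. They do not prove that the alternation converges. This paper asks which convergence guarantees are possible.

Earlier work suggests that strong guarantees should hold. It falls into three groups:
\begin{enumerate}
\item Lloyd's method always terminates. With a growing number of clusters it can need exponentially many iterations \citep{arthur2006,vattani2011}, as can the Hartigan--Wong method \citep{manthey2023}, and predicting its output is PSPACE-complete \citep{roughgarden2016}. These examples for Lloyd's method require very fine precision. It runs in polynomial time on a polynomially bounded integer grid \citep{harpeled2005}, and in expected polynomial time under inverse-polynomial Gaussian noise \citep{arthur2011}.
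\item The checkerboard co-clustering algorithms of \citet{cho2004} and \citet{banerjee2007} also alternate between rows and columns. Both of their steps decrease one objective, so they converge for the same reason as Lloyd's method.
\item \citet{matabuena2022} extend alternating $k$-means to kernels. They state finite convergence for their algorithm, which alternates a prescribed number of times. This does not settle whether the partitions stop changing.
\end{enumerate}

Alternating $k$-means differs from the first two groups in one respect. Its row step decreases the risk of the matrix, while its column step decreases the risk of the transpose, and these two functions use different centers and different normalizations. The rows and columns are therefore like players with different objectives. In coalition formation games where players compare averages, cycles and the absence of stable partitions are known \citep{brandt2022}, but there the utilities can be chosen directly. Here both sides read the same matrix, and each row or column pulls its center towards itself, which discourages it from moving. We know of no earlier example in which the algorithm fails to converge.

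We prove three results, all for $k=2$:
\begin{enumerate}
\item The algorithm cycles on a simple statistical model. In a $3\times3$ Gaussian block model with any fixed common variance, runs started from optimal $k$-means partitions loop forever with probability tending to one.
\item There may be nothing to converge to. On an open set of matrices, every biclustering has a row or a column that strictly prefers to move.
\item The algorithm can simulate arbitrary space-bounded computations, using polynomially bounded integer entries, whichever fixed points of Lloyd's method it starts from. Termination is therefore PSPACE-complete, and terminating runs can have exponential length. For optimal starts, this length persists under inverse-polynomial noise. Thus neither of the polynomial guarantees for Lloyd's method carries over.
\end{enumerate}

Section \ref{sec:results} defines the algorithm and states the results. Section \ref{sec:block} gives an $11\times5$ example and treats the block model. Section \ref{sec:simulation} contains the main construction, from which Sections \ref{sec:nonexistence} and \ref{sec:complexity} derive the other two results. Section \ref{sec:discussion} discusses their scope.

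\section{Problem Formulation and Nonconvergence Results}\label{sec:results}
Let $\X$ be an $n\times m$ matrix with rows $X_1,\dots,X_n$, and let $k=2$. A \emph{state} consists of a partition $J_1,J_2$ of the rows and a partition $I_1,I_2$ of the columns into nonempty groups. Bicluster $j$ is $J_j\times I_j$. For a vector $v$ with $l$ coordinates, the dimensionality-normalized norm is given by $\|v\|_{dn}^2=\|v\|_2^2/l$. Writing $X_i(I_j)$ for the restriction of $X_i$ to $I_j$, the cost of label $j$ for row $i$ is
\begin{equation*}
R_j(i)=\|X_i(I_j)-c_j\|_{dn}^2,\qquad c_j=\frac1{|J_j|}\sum_{i'\in J_j}X_{i'}(I_j).
\end{equation*}
The cost $C_j(h)$ of label $j$ for column $h$ is defined in the same way from the transpose. It is the squared $dn$-distance, on the rows $J_j$, between column $h$ and the mean of the columns in $I_j$. A row or column \emph{prefers} a label if that label has strictly smaller cost. A state is \emph{unstable} if some row or column prefers the label that it does not have.

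A \emph{row update} simultaneously gives every row its cheapest label, with ties going to label 1. A \emph{row phase} repeats row updates until nothing changes. Each phase is finite, since an update that changes the centers strictly lowers the total cost of the rows. Column updates and phases are analogous. A \emph{round} is a row phase followed by a column phase. Algorithm 1 of \citet{fraiman2020} proceeds as follows:
\begin{enumerate}
\item Obtain a state by ordinary $2$-means clustering of the rows and, separately, of the columns.
\item Repeat rounds. The run \emph{terminates} when a round leaves the state unchanged. It \emph{aborts}, and must be restarted, if an update empties a group.
\end{enumerate}
The algorithm then returns the better of the first and last states. Its optional penalty only affects such comparisons of finished results, so it plays no role here. The last state of a terminating run is \emph{fixed}, meaning that neither kind of update changes it. An unstable state is not fixed under any tie-breaking rule.

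We call a run \emph{standard} if its two initial partitions are fixed points of the ordinary Lloyd update, subsequently labeled in any way. We call it \emph{optimally started} if both partitions minimize the ordinary $2$-means objective, again with any labels. In the matrices below, optimally started runs are standard, by Lemma \ref{lem:strict}.

Our first result uses a block model of the kind found in the simulations of \citet{fraiman2020}, with three classes on each side. Draw independent row classes $u_i$ with probabilities $(5,5,1)/11$ and column classes $v_h$ with probabilities $(2,2,1)/5$. Given the classes, the entries are independent, with
\begin{equation}\label{eq:model}
X_{ih}\sim\mathcal N(\mathbf M_{u_iv_h},\sigma^2),\qquad
\mathbf M=\begin{bmatrix}1&-1&0\\-1&1&0\\3&3&0\end{bmatrix}.
\end{equation}

\begin{theorem}\label{thm:block}
Fix $\sigma>0$, and let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$. Under model \eqref{eq:model}, with probability tending to one, every optimally started run with $k=2$ enters a cycle of two rounds and never terminates.
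\end{theorem}

A better initialization might avoid this particular cycle. The next result rules out such a remedy in general.

\begin{theorem}\label{thm:none}
Let $k=2$. For some $n$ and $m$, there is a nonempty open set of $n\times m$ matrices on which every state is unstable. On these matrices no run terminates, for any initial state and any tie-breaking rule.
\end{theorem}

The last result shows that the bad inputs are hard to recognize, and that termination can be slow when it does occur.

\begin{theorem}\label{thm:complexity}
Let $k=2$. There is an absolute constant $K$ such that the following statements hold for the class of integer matrices with $n\le m^3$ and entries of absolute value at most $Km^2$.
\begin{enumerate}
\item Deciding whether a matrix has a fixed state is NP-complete.
\item Deciding whether a given standard run terminates is PSPACE-complete. It remains hard on matrices where no standard run aborts, and either all standard runs terminate or none does.
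\item For infinitely many $m$, there is a matrix on which every standard run terminates, but only after $2^{\Omega(m)}$ rounds. The same holds for every optimally started run after each entry is changed by an arbitrary real number of absolute value at most $K^{-2}$.
\end{enumerate}
Conversely, on any real $n\times m$ matrix, a terminating run has at most $2^m(2n+1)^{m+1}+1$ rounds.
\end{theorem}

For $n\le m^3$ the upper bound is $2^{O(m\log m)}$, so the exponent in part 3 is optimal up to a factor $O(\log m)$. Part 3 is also a smoothed lower bound. Divide the matrix by $Km^2$, which does not affect the algorithm and puts the entries in $[-1,1]$. Then add independent Gaussian noise with standard deviation $\sigma=m^{-3}$. With probability tending to one, no noise entry exceeds $K^{-3}m^{-2}$ in absolute value. Optimally started runs then take $2^{\Omega(m)}$ rounds, which exceeds every polynomial in $n$, $m$ and $1/\sigma$.

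\section{Proof of the Block Model Result}\label{sec:block}
We first exhibit a cycle without noise. It has the pattern of the game of matching pennies: one row follows one column, and that column avoids the row. We need a well-known property of $2$-means.

\begin{lemma}\label{lem:strict}
In an optimal $2$-means partition of finitely many points that are not all equal, every point is strictly closer to its own center than to the other center. The same holds for weighted points whose masses may be divided between the groups. In particular, an optimal division splits no mass.
\end{lemma}

\begin{proof}
The optimum costs less than a single group, so both groups are nonempty and their centers $c_1,c_2$ differ. Suppose that $p$ has mass in group 1 and $\|p-c_2\|_2\le\|p-c_1\|_2$. Then $p\ne c_1$. Moving this mass to group 2 does not increase the cost at the old centers. It leaves group 1 nonempty and changes its mean, so recomputing the centers strictly lowers the cost, a contradiction.
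\end{proof}

Let $\X_0$ be the $11\times5$ matrix obtained by repeating the rows of $\mathbf M$ with multiplicities $5,5,1$ and its columns with multiplicities $2,2,1$. Call a partition \emph{good} if it splits no class and separates classes 1 and 2. A state is good if both of its partitions are.

\begin{lemma}\label{lem:small}
The optimal $2$-means partitions of the rows and of the columns of $\X_0$ are exactly the good ones. In every good state:
\begin{enumerate}
\item rows and columns of classes 1 and 2 prefer their own labels;
\item the row of class 3 prefers the bicluster that contains the column of class 3;
\item the column of class 3 prefers the bicluster that does not contain the row of class 3.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:strict}, an optimal partition merges two whole classes. Merging classes 1 and 2 costs $40$, for both rows and columns. Merging class 3 with either other class costs $100/3$ for rows and $38/3$ for columns. This proves the first claim.

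In a good state, the entries whose row and column classes are in $\{1,2\}$ have a common value $\varepsilon\in\{\pm1\}$ inside the two biclusters, and the value $-\varepsilon$ outside them. A center of rows equals $\varepsilon$ or $(5\varepsilon+3)/6$ on columns of classes 1 and 2, and $0$ on the last column. Hence a row of class 1 or 2 pays at most $(2/3)^2$ for its own label and at least $\frac23(4/3)^2$ for the other. A center of columns equals $\varepsilon$ or $2\varepsilon/3$ on rows of classes 1 and 2, and $3$ or $2$ on the last row. Hence a column of class 1 or 2 pays at most $7/27$ for its own label and at least $\frac56(5/3)^2$ for the other. This proves statement 1.

For the last row and the last column,
\begin{equation*}
R_j(11)=(3-\varepsilon)^2\Big(\frac{25}{36}\Big)^{\ind{11\in J_j}}\Big(\frac23\Big)^{\ind{5\in I_j}},\qquad
C_j(5)=\Big(\frac49\Big)^{\ind{5\in I_j}}\Big(\frac73\Big)^{\ind{11\in J_j}}.
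\end{equation*}
Statements 2 and 3 follow from $\frac23<\frac{25}{36}$ and $\frac49\cdot\frac73>1$.
\end{proof}

Thus each row phase ends with the last row and the last column together, and each column phase moves that column away. Every optimally started run on $\X_0$ enters a cycle of two rounds.

\begin{proof}[Proof of Theorem \ref{thm:block}]
Write $\X=\bar\X+\Xi$, where $\bar X_{ih}=\mathbf M_{u_iv_h}$. The following events have probability tending to one:
\begin{enumerate}
\item The class frequencies are within $o(1)$ of their probabilities.
\item The operator norm of $\Xi$ is $O(\sqrt n)$ \citep[Theorem 4.4.5]{vershynin2018}.
\item Uniformly over rows, the noise has mean $o(1)$ and mean square $\sigma^2+o(1)$ on each column class. The same holds with rows and columns exchanged.
\end{enumerate}
The third follows from Gaussian and chi-squared tail bounds and a union bound. We work on the intersection of these events.

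If $|J|\ge n/4$, the mean of the noise rows in $J$ has Euclidean norm at most $\|\Xi\|_{op}/\sqrt{|J|}=O(1)$. The difference between a row of $\bar\X$ and a mean of rows of $\bar\X$ is bounded and is constant on column classes. Expanding the square gives
\begin{equation}\label{eq:noise}
\Big\|X_i(I)-\frac1{|J|}\sum_{i'\in J}X_{i'}(I)\Big\|_{dn}^2
=\Big\|\bar X_i(I)-\frac1{|J|}\sum_{i'\in J}\bar X_{i'}(I)\Big\|_{dn}^2+\sigma^2+o(1),
\end{equation}
uniformly over $i$, over such $J$, and over nonempty unions $I$ of column classes. The transposed statement also holds. Therefore, for large $n$, the strict preferences of Lemma \ref{lem:small} hold in every good state of $\X$, for all members of each class. It remains to show that the initial partitions are good.

The $2$-means cost of a row partition is $\|\X\|_F^2-\|\Pi\X\|_F^2$, where $\Pi$ projects onto the span of the two group indicators. Since $\|\Pi\Xi\|_F\le\sqrt2\|\Xi\|_{op}$, we have $\|\Pi\X\|_F^2=\|\Pi\bar\X\|_F^2+o(nm)$ uniformly in $\Pi$. So an optimal partition for $\X$ is within $o(nm)$ of optimal for $\bar\X$.

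Let $f\in[0,1]^3$ list the fractions of the three classes placed in group 1. The cost for $\bar\X$, divided by $nm$, converges uniformly to a continuous function of $f$. This function is proportional to the cost of dividing the row masses of $\X_0$ according to $f$. By Lemmas \ref{lem:strict} and \ref{lem:small}, its minimizers are the good partitions, and at each of them every class is strictly closer to its own center. By compactness, an optimal partition for $\X$ has $f$ within $o(1)$ of a good partition. By \eqref{eq:noise}, every row is then strictly closer to the center of the group holding most of its class. By Lemma \ref{lem:strict}, it belongs to that group, so the partition is good. The argument for columns is identical.
\end{proof}

\section{Simulation of Threshold Networks}\label{sec:simulation}
A \emph{threshold network} of size $d$ and weight at most $L$ is a map $F:\{\pm1\}^d\to\{\pm1\}^d$ of the form
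\begin{equation*}
F_r(y)=\sgn\ell_r(y),\qquad \ell_r(y)=w_{r0}+\sum_{s=1}^dw_{rs}y_s,
\end{equation*}
where the $w_{rs}$ are integers, $\sum_{s=0}^d|w_{rs}|\le L$, and $\ell_r$ has no zero on $\{\pm1\}^d$. Networks with symmetric weights have no cycles longer than two \citep{goles1980}. Each entry of a data matrix is shared by a row and a column, so the main task is to make influence act in only one direction.

We do this with two scales. Rows will respond to their entries linearly, and columns will respond quadratically. Small entries then act only on rows. A pair of large entries with opposite signs cancels in its row and acts only on columns. Many identical \emph{anchor} rows and columns hold the centers in place.

Fix $F$ and a vector $y^0\in\{\pm1\}^d$. Let $K\ge800$ be a sufficiently large absolute integer. In this section the constants in $O(\cdot)$ are absolute and do not depend on $K$. Let $N$ be the least perfect square with $N\ge K^3L^2d$, and put
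\begin{equation*}
P=N^3,\qquad U=N^{3/2},\qquad A=KN^2,\qquad \beta_r=w_{r0}-2\sum_{s=1}^dw_{rs}.
\end{equation*}
We will repeatedly use
\begin{equation}\label{eq:scales}
L^2d/N\le K^{-3},\qquad NL\sqrt d\le K^{-3/2}U,\qquad U^2=P,\qquad|\beta_r|\le2L.
\end{equation}
The matrix $\X(F,y^0)$ has $P_{1}=P$ anchor rows of sign $a=1$, $P_{-1}=3P$ anchor rows of sign $a=-1$, and \emph{gate rows} $r=1,\dots,d$. It has $N$ anchor columns of sign $b=1$, $3N$ anchor columns of sign $b=-1$, and \emph{gate columns} $(s,e)$ for $1\le s\le d$ and $e\in\{\pm1\}$. Its entries are
\begin{equation*}
\begin{array}{l|cc}
&\text{anchor column of sign }b&\text{gate column }(s,e)\\\hline
\text{anchor row of sign }a&aA+bK&aA-ay^0_s\\
\text{gate row }r&\beta_r&\beta_r+3Nw_{rs}+eU\ind{r=s}
\end{array}
\end{equation*}
Thus $m=4N+2d\le18K^3L^2d$ and $n=4N^3+d\le m^3$. The entries are integers of absolute value at most $Km^2$.

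Lemmas \ref{lem:anchors}--\ref{lem:rows} apply to $\X(F,y^0)+E$ for any matrix $E$ with $\max|E_{ih}|\le K^{-2}$. A partition is \emph{whole} if anchors of the same sign lie in the same group. It is \emph{anchored} if, in addition, the two signs lie in different groups. A state is whole or anchored if both of its partitions are.

\begin{lemma}\label{lem:anchors}
Consider a row update in any state, a column update in a state with an anchored row partition, or an ordinary Lloyd update on either side.
\begin{enumerate}
\item If the partition being updated is anchored, its anchors prefer their own labels.
\item If it is whole but not anchored, its anchors of sign $1$ prefer the other label.
\end{enumerate}
Moreover, all optimal $2$-means partitions of the rows and of the columns are anchored.
\end{lemma}

\begin{proof}
Give each anchor its sign as a \emph{value}, and give each gate row and gate column the value $0$. We first show that, in suitable units, the $dn$-distance from a point to a center is within $0.01$ of the distance from its value to the mean value of the group.

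Every entry of a row of value $a$ is within $2U$ of $aA$. So the assertion holds for rows, on any nonempty set of columns, in units of $A$, with error $4U/A\le0.01$.

For columns, subtract $aA$ from each anchor row of sign $a$, and $\beta_r$ from gate row $r$. This changes no column cost. Apart from $E$, a column of value $b$ now differs from the constant $bK$ by at most $1$ on each anchor row, and by a vector of Euclidean norm at most $2U$ on the gate rows. On any set of at least $P$ rows, the difference including $E$ has $dn$-norm at most $4$. So the assertion holds in units of $K$, with error $8/K\le0.01$.

On either side there are $Q$ points of value $1$, $3Q$ points of value $-1$, and at most $Q/100$ points of value $0$, where $Q=P$ or $Q=N$. In an anchored partition the mean values are within $0.01$ of $1$ and $-1$, which proves statement 1. In a whole partition that is not anchored, the group with the anchors has mean value below $-0.49$, and the other group has mean value $0$. This proves statement 2.

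Finally, suppose that an optimal partition splits the anchors of one sign. Each of them is in the group with the nearest center, and their value is an endpoint of $[-1,1]$. Hence the two mean values differ by at most $0.02$. All anchors of one of the two signs are then at distance at least $0.98$ from both centers, so the cost is at least $0.98^2Q$. An anchored partition costs at most $4Q(0.02)^2+(Q/100)(1.01)^2<0.02Q$, a contradiction. So an optimal partition is whole, and it is anchored by statement 2 and Lemma \ref{lem:strict}.
\end{proof}

In an anchored state, we index the biclusters $J_a\times I_a$ by the sign $a$ of their anchor rows. The anchor columns in $I_a$ have sign $b=-\tau a$ for some $\tau\in\{\pm1\}$, which we call the \emph{orientation}. Define $x\in\{\pm1\}^d$ by requiring that gate row $r$ lie in $J_{x_r}$. An anchored column partition \emph{encodes} $y\in\{\pm1\}^d$ if, for every $s$, both columns $(s,\pm1)$ are grouped with the anchor columns of sign $y_s$.

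\begin{lemma}\label{lem:columns}
Suppose that the column partition is anchored.
\begin{enumerate}
\item In an ordinary Lloyd update, column $(s,e)$ prefers the group whose anchor columns have sign $y^0_s$.
\item If the state is anchored, then in a column update it prefers the group whose anchor columns have sign $\tau x_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract the same row constants as in the last proof, and consider the mean column of the group with anchors of sign $b$. By \eqref{eq:scales}, its entries are $bK+O(Kd/N+K^{-2})=bK+O(K^{-2})$ on anchor rows, and $O(L+U/N)=O(\sqrt N)$ on gate rows. Let $\Delta$ be column $(s,e)$ minus this mean. On an anchor row $i$ of sign $a$,
\begin{equation}\label{eq:anchorpart}
\Delta_i^2=\big(ay_s^0+bK+O(K^{-2})\big)^2=K^2+1+2abKy_s^0+O(1/K).
\end{equation}
On the gate rows, $\Delta$ is $eU$ times the $s$th unit vector, plus a vector of Euclidean norm $O(NL\sqrt d)=O(K^{-3/2}U)$. Hence, for any set $S$ of gate rows,
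\begin{equation}\label{eq:gatepart}
\sum_{r\in S}\Delta_r^2=P\big(\ind{s\in S}+O(1/K)\big).
\end{equation}
Summing \eqref{eq:anchorpart} and \eqref{eq:gatepart} over all rows gives
\begin{equation*}
\|\Delta\|_2^2=P\big(4K^2-4bKy_s^0+O(1)\big),
\end{equation*}
which is strictly smaller for $b=y_s^0$. This proves statement 1.

For statement 2, sum over $J_a$ only. Since $ab=-\tau$ and $|J_a|=P_a(1+O(K^{-3}))$,
\begin{equation*}
C_a(s,e)=K^2+1-2\tau Ky_s^0+\frac{P}{P_a}\ind{x_s=a}+O(1/K).
\end{equation*}
The first three terms do not depend on $a$, and $P/P_a\ge1/3$. So the column prefers $a=-x_s$, where the anchor columns have sign $\tau x_s$.
\end{proof}

The next lemma is where the normalization by group size does the work. A small entry has about three times as much influence on a row when its column lies in the smaller group.

\begin{lemma}\label{lem:rows}
In an anchored state whose column partition encodes $y$, gate row $r$ prefers bicluster $F_r(y)$.
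\end{lemma}

\begin{proof}
Write the center of the rows $J_a$ as $c_a=aA\mathbf 1+v$. The gate rows and $E$ shift each coordinate of the center by $O(dA/P+K^{-2})=O(K^{-2})$. Thus $v$ equals $-\tau aK+O(K^{-2})$ on the anchor columns of $I_a$, and is $O(1)$ on its gate columns. Its mean over $I_a$ is $\bar v=-\tau aK+O(K^{-2})$.

Let $g_a$ be gate row $r$ restricted to $I_a$, and let $\bar g_a$ be its mean. Since $|I_a|\ge N$ and $\sum_sw_{rs}^2\le L^2$,
\begin{equation*}
\|g_a-v\|_{dn}^2=O\Big(K^2+L^2+\frac{N^2L^2+U^2}{N}\Big)=O(N^2)=O(A/K).
\end{equation*}
Consequently,
\begin{equation*}
R_a(r)=A^2-2aA(\bar g_a-\bar v)+\|g_a-v\|_{dn}^2
=A^2-2\tau AK-2aA\bar g_a+O(A/K),
\end{equation*}
and therefore
\begin{equation*}
\frac{R_{-1}(r)-R_1(r)}{2A}=\bar g_1+\bar g_{-1}+O(1/K).
\end{equation*}
The terms $U$ and $-U$ in row $r$ lie in the same column group, so they cancel in its mean. Let $l(s)$ be the size of the group containing the columns $(s,\pm1)$. It equals $N+O(d)$ if $y_s=1$, and $3N+O(d)$ if $y_s=-1$. Hence $3N/l(s)=2+y_s+O(d/N)$, and
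\begin{align*}
\bar g_1+\bar g_{-1}&=2\beta_r+\sum_{s=1}^d\frac{6Nw_{rs}}{l(s)}+O(K^{-2})\\
&=2\beta_r+2\sum_{s=1}^dw_{rs}(2+y_s)+O(K^{-2})
=2\ell_r(y)+O(K^{-2}).
\end{align*}
Since $|\ell_r(y)|\ge1$, the difference $R_{-1}(r)-R_1(r)$ has the sign of $\ell_r(y)$.
\end{proof}

We now fix $K$ large enough for these comparisons and combine the three lemmas.

\begin{proposition}\label{prop:simulation}
Let $\X=\X(F,y^0)$.
\begin{enumerate}
\item Consider a standard run on $\X$, or an optimally started run on $\X+E$ with $\max|E_{ih}|\le K^{-2}$. The run never aborts, and for some $\tau\in\{\pm1\}$ its column partition after round $t$ encodes $y^t$, where
\begin{equation}\label{eq:dynamics}
y^{t+1}=\tau F(y^t).
\end{equation}
It terminates if and only if $(y^t)$ is eventually constant.
\item If $F$ or $-F$ has a fixed point, then $\X$ has a fixed state. Otherwise every whole state of $\X$ is unstable, and $\X$ has no fixed state.
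\end{enumerate}
\end{proposition}

\begin{proof}
An update gives equal labels to equal points. So the initial partitions of a standard run on $\X$ are whole, and hence anchored by Lemma \ref{lem:anchors}. The same lemma shows that optimal starts on $\X+E$ are anchored. In both cases the initial columns encode $y^0$, by Lemma \ref{lem:columns}. The anchors never move, so no group empties and the orientation $\tau$ stays the same. By Lemma \ref{lem:rows}, a row phase sets $x=F(y)$. By Lemma \ref{lem:columns}, the next column phase sets $y=\tau x$. After each round, $y$ determines the whole state of the run. This proves statement 1.

By the same three lemmas, a whole state that is not unstable must be anchored, must encode $y=\tau x$, and must have $x=F(y)$. Thus $y=\tau F(y)$. Conversely, a solution of this equation gives a state in which every row and column prefers its own label. Since every fixed state of $\X$ is whole, statement 2 follows.
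\end{proof}

\section{Proof of the Nonexistence Result}\label{sec:nonexistence}
Proposition \ref{prop:simulation} deals with whole states. A generic perturbation deals with the others.

\begin{proof}[Proof of Theorem \ref{thm:none}]
Take $F(y_1,y_2)=(y_1,-y_2)$ and any $y^0$. Neither $F$ nor $-F$ has a fixed point, so every whole state of $\X=\X(F,y^0)$ is unstable. There are finitely many states, and instability is expressed by strict inequalities. So this remains true in a neighborhood of $\X$.

Let $\mathcal V$ be the linear space of matrices in which anchor rows of the same sign are equal, and so are anchor columns of the same sign. Consider a state that splits the anchor rows of some sign. The difference $R_1(i)-R_2(i)$ is a polynomial on $\mathcal V$, and it is the same for all anchor rows $i$ of that sign. It is not the zero polynomial. Indeed, take a gate row, lying in $J_j$ say, set its entries to $1$, and set all other entries to $0$. The difference is then $\pm|J_j|^{-2}$. States that split anchor columns give nonzero polynomials in the same way.

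Choose $\X'\in\mathcal V$ in the above neighborhood, outside the zero sets of these finitely many polynomials. If a state of $\X'$ splits the anchors of some sign, they all prefer the same label, and one of them does not have it. Hence every state of $\X'$ is unstable. This persists on a neighborhood of $\X'$ in $\mathbb R^{n\times m}$.
\end{proof}

\section{Proof of the Complexity Result}\label{sec:complexity}
It is classical that threshold networks can simulate space-bounded computation; see \citet{orponen1996}. We need a version that works for both signs in \eqref{eq:dynamics}, because $\tau$ depends on the arbitrary labels of the initial partitions.

\begin{lemma}\label{lem:boolean}
Fix $D$, and let $G:\{\pm1\}^q\to\{\pm1\}^q$ be a map in which each output depends on at most $D$ inputs. One can construct in polynomial time a threshold network $F$ of size $O_D(q)$ and weight $O_D(1)$, and for each $z^0\in\{\pm1\}^q$ a vector $y^0$, such that the following hold for both $\tau\in\{\pm1\}$.
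\begin{enumerate}
\item The sequence \eqref{eq:dynamics} is eventually constant if and only if the sequence of iterates $G^t(z^0)$ is. It takes at least as many distinct values as that sequence.
\item The map $\tau F$ has a fixed point if and only if $G$ has one.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $H(\theta,z)=(1,G(\theta z))$ for $\theta\in\{\pm1\}$ and $z\in\{\pm1\}^q$. This map on $\{\pm1\}^{q+1}$ satisfies $H(-\zeta)=H(\zeta)$. Each $H_i$ is a function of a nonempty set $S_i$ of at most $D+1$ coordinates. The network has coordinates $\zeta_i$ for $0\le i\le q$, coordinates $p_{i\pi}$ for $\pi\in\{\pm1\}^{S_i}$, and one more coordinate $u$. Its outputs are
\begin{equation*}
F_u=1,\qquad
F_{p_{i\pi}}=\sgn\Big(1-|S_i|+\sum_{s\in S_i}\pi_s\zeta_s\Big),\qquad
F_{\zeta_i}=\sgn\Big(u+\sum_\pi H_i(\pi)(p_{i\pi}+u)\Big).
\end{equation*}
The arguments of $\sgn$ are odd integers, and the size and weight are as claimed. Note that $F_{p_{i\pi}}=1$ exactly when $\zeta(S_i)=\pi$.

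For any sequence satisfying \eqref{eq:dynamics}, we have $u^{t+1}=\tau$ and $p_{i\pi}^{t+1}+u^{t+1}=2\tau\ind{\zeta^t(S_i)=\pi}$. Hence
\begin{equation}\label{eq:twosteps}
\zeta_i^{t+2}=\tau\sgn\big(\tau+2\tau H_i(\zeta^t)\big)=H_i(\zeta^t).
\end{equation}
Start with $\zeta^0=(1,z^0)$, $u^0=1$, and $p^0_{i\pi}=1$ exactly when $\zeta^0(S_i)=\pi$. Then $\zeta^1=\tau H(\zeta^0)$. By \eqref{eq:twosteps} and the evenness of $H$,
\begin{equation*}
\zeta^{2t}=(1,G^t(z^0))\quad(t\ge0),\qquad\zeta^{2t-1}=\zeta^{2t}\quad(t\ge2).
\end{equation*}
The other coordinates at time $t+1$ are determined by $\zeta^t$ and $\tau$. This proves statement 1.

By \eqref{eq:twosteps}, a fixed point of $\tau F$ satisfies $\zeta=H(\zeta)$, so $\zeta=(1,z)$ with $G(z)=z$. For the converse, apply statement 1 with $z^0$ a fixed point of $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
For fixed $D$, Lemma \ref{lem:boolean} and Section \ref{sec:simulation} turn $(G,z^0)$ into a matrix of the required class, with $m=O(q)$, in polynomial time. We apply Proposition \ref{prop:simulation} to three choices of $G$.

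\emph{Part 1.} A fixed state can be verified in polynomial time. Given a 3-SAT formula, use one bit for each variable and one for each clause. Let $G$ keep the variable bits unchanged, and negate a clause bit exactly when that clause is violated. Here $D=4$. The formula is satisfiable if and only if $G$ has a fixed point, and hence if and only if the matrix has a fixed state.

\emph{Part 2.} Rounds can be simulated exactly in polynomial space. A run that is still going after $2^{n+m}+1$ rounds has repeated a state and will never terminate. So the problem is in PSPACE.

For hardness, fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. Modify it so that its configuration stops changing upon acceptance, and alternates forever between two control states upon rejection. Encode each available tape cell by a constant number of bits, recording its symbol and, if the head is there, the control state. The next content of a cell depends only on that cell and its two neighbors. Extending this local rule arbitrarily to invalid encodings gives a map $G$ with constant $D$. Let $z^0$ encode the initial configuration. No standard run on the resulting matrix aborts. All of them terminate if the machine accepts, and none terminates otherwise.

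The reduction must also supply a standard start. Run ordinary Lloyd updates from anchored partitions, which remain anchored by Lemma \ref{lem:anchors}. The entries are integers, so a center of rows that changes moves by at least $n^{-2}$, which lowers the $2$-means cost by at least $n^{-4}$. That cost is polynomially bounded, so a fixed point is reached in polynomial time. The same applies to the columns.

\emph{Part 3.} Apply the same encoding to a fixed machine that counts in binary on $B$ cells between two end markers, and stops changing upon overflow. It visits at least $2^B$ configurations, and $m=\Theta(B)$. By Lemma \ref{lem:boolean} and Proposition \ref{prop:simulation}, each of the specified runs terminates and visits at least $2^B$ column partitions.

\emph{Upper bound.} We count partitions induced by centers, in the manner of \citet{inaba1994}. For a given column partition, $R_1(i)-R_2(i)$ is an affine function of $m+1$ numbers: the coordinates of $c_1$ and $c_2$, and $\|c_1\|_{dn}^2-\|c_2\|_{dn}^2$. By the standard bound on the faces of a hyperplane arrangement, $n$ affine functions on $\mathbb R^{m+1}$ have at most
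\begin{equation*}
\sum_{s=0}^{m+1}2^s\binom ns\le(2n+1)^{m+1}
\end{equation*}
sign patterns. So at most $2^m(2n+1)^{m+1}$ states can occur at the end of a row phase. If a run terminates in round $T$, its states after rounds $1,\dots,T-1$ are distinct. The states at the end of the row phases of those rounds are then distinct as well, which proves the bound.
\end{proof}

\section{Discussion}\label{sec:discussion}
Each phase of alternating $k$-means is a descent method, but the alternation is not. In the runs of Proposition \ref{prop:simulation}, every phase stops after at most two updates, so all of the difficulty comes from passing between rows and columns. The consistency theorem of \citet{fraiman2020} concerns minimizers of the empirical risk and is unaffected. What fails is the claim that their algorithm, as specified, always reaches a local minimum.

An implementation therefore needs another stopping rule. It can cap the number of rounds, detect a repeated state, or stop when the risk fails to decrease. Theorem \ref{thm:none} shows that no such rule can promise an output in which every row and every column is at a nearest center. By Theorem \ref{thm:complexity}, no polynomial-time method finds a fixed state whenever one exists, unless $\mathrm P=\mathrm{NP}$.

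Our results concern two biclusters and exact arithmetic, and they do not say how often cycles occur on real data. The constants in Section \ref{sec:simulation} are large, and the model of Theorem \ref{thm:block} has three classes on each side while the algorithm fits two. We leave open whether Theorem \ref{thm:none} holds for every $k\ge3$, and whether the factor $\log m$ between the two exponents in Theorem \ref{thm:complexity} can be removed.

\end{document}
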